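# Estimation of jump discontinuities in regression: exact minimax risk under infinite smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a jump in a regression whose derivatives of all orders obey known bounds, up to an unknown common factor, on each side of a cutoff. The bounds may be any regular Denjoy–Carleman sequence that defines a class larger than the analytic one. We construct an estimator that converges at the rate $n^{-1/2+o(1)}$ and is asymptotically normal with negligible bias, uniformly over the class. It needs no differentiability of the regressor density and allows heteroskedastic errors with slightly more than two moments. Under Gaussian errors it attains the asymptotic minimax mean squared error over all estimators, including the constant. The constant is the value of an obstacle problem in a half-plane. It has a closed form when the regressions extend across the cutoff with the same bounds. The equivalent kernels of uniformly weighted local polynomials have an asymptotic worst-case risk at least 4.6 percent larger, whatever their degree and bandwidth.

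**Keywords:** regression discontinuity designs; boundary kernels; Hestenes' extension; minimax risk; Gevrey classes.

**JEL codes:** C13, C14. **AMS codes:** 62G08, 62G20, 62C20.

## 1 Introduction

In a sharp regression discontinuity (RD) design, a treatment effect is identified by the jump of a regression at a known cutoff (Hahn et al., 2001). Each of the two limits that define the jump must be learned from data on one side only. The usual response is to fit local polynomials. Xie (2018), building on Mynbaev and Martins-Filho (2019), instead reflects each regression across the cutoff by the method of Hestenes (1941); see also Martins-Filho et al. (2022). Xie assumes four bounded derivatives of the regressions and of the regressor density, and obtains a bias of order $h^2$, a variance of order $(nh)^{-1}$ and a normal limit. The resulting rate is $n^{-2/5}$, however smooth the regressions are.

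Much is known when the number $s$ of derivatives is fixed. Porter (2003) establishes the optimal rate $n^{-s/(2s+1)}$. Cheng et al. (1997), Gao (2018), Armstrong and Kolesár (2018) and Imbens and Wager (2019) find estimators that are minimax among linear ones. In Gaussian models these are within a factor 1.25 of the minimax risk over all estimators (Donoho, 1994). At the optimal rate, bias and standard deviation have the same order, so inference must either correct the bias (Calonico et al., 2014) or allow for it.

In this paper we let the estimator use derivatives of every order. A reflection kernel removes bias by reproducing polynomials, which places a multiple zero of its transfer function at the origin. We instead make the transfer function small over a whole region of the complex plane, and we compute the least variance at which this can be done.

Suppose the $j$th derivative of each regression is bounded by $L\mu_1\cdots\mu_j$ on its own side of the cutoff, where the $\mu_j$ are known and $\mu_j/j$ increases to infinity. Our main result, Theorem 5, gives an estimator with mean squared error

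$$
\left(\frac{\sigma_+^2}{f_+}+\frac{\sigma_-^2}{f_-}\right)\frac{V_1}{n}\,(1+o(1)),\qquad V_1=n^{o(1)} .
$$

Here $f_\pm$ and $\sigma^2_\pm$ are the one-sided limits of the regressor density and the error variance, and $V_1$ is the capacity defined in (2). The estimator is asymptotically normal around the true jump and does not use $L$. Under Gaussian errors no estimator, linear or not, has a smaller asymptotic worst-case risk. For the Gevrey bounds $\mu_j=Aj^\gamma$, $\gamma>1$, the rate is $n^{-1/2}(\log n)^{(\gamma+1)/2}$.

For finitely many derivatives we recover Xie's limit law for compactly supported kernels, with a modified estimator and no smoothness of the density. We claim no improvement on the known minimax results in that case.

The closest earlier results concern other problems. Golubev and Levit (1996) and Lepski and Levit (1998) obtain exact constants for analytic and infinitely differentiable functions at interior points. Artiles and Levit (2003) study analytic regressions on an interval and the loss of precision near its endpoints. Our constant $V_2$ for extendable regressions is a high signal-to-noise form of the causal filtering formula of Yovits and Jackson (1955). The main new element is the one-sided class, which is the setting of Xie (2018) and to which that formula does not apply. Our lower bound uses the duality of Ibragimov and Khas'minskii (1985) and Donoho (1994), together with the integral formula of Bode (1945).

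Section 2 constructs the kernel, shows that it cannot be improved and compares it with local polynomials. Section 3 treats the jump under a random design. Section 4 concludes, and the Appendix contains the supporting lemmas.

## 2 Boundary kernels for infinitely differentiable regressions

Let $\{(Y_i,X_i)\}_{i=1}^n$ be independent copies of $(Y,X)$, let $m(x)=E(Y|X=x)$, and place the cutoff at zero. Fix $b>0$ and put $m^+(x)=m(x)$ and $m^-(x)=m(-x)$ for $0<x\le b$, both extended to $0$ by continuity. The jump is $J=m^+(0)-m^-(0)$.

**Assumption 1.** *The numbers $\mu_1,\mu_2,\ldots$ are positive and finite, and $\mu_j/j$ is nondecreasing with limit $\infty$.*

Put $M_0=1$ and $M_j=\mu_1\cdots\mu_j$. For $L>0$ and $d\in\{1,2\}$ let

$$
\mathcal F_d=\{g\in C^\infty(I_d):\ |g^{(j)}|\le LM_j\text{ for all }j\ge0\},\qquad I_1=[0,b],\quad I_2=[-b,b].
$$

Thus $m^\pm\in\mathcal F_1$ restricts each regression on its own side only. We write $m^\pm\in\mathcal F_2$ when each has an extension across the cutoff with the same bounds. Every function in $C^\infty(I_d)$ lies in $\mathcal F_d$ for some $L$ and some sequence satisfying Assumption 1.

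A kernel is a real function $K\in L^2[0,b]$, with $L^2$ norm $\|K\|$. Its worst-case bias and its transfer function are

$$
B_d(K)=\sup_{g\in\mathcal F_d}\Big|g(0)-\int Kg\Big|,\qquad S_K(z)=1-\widehat K(z),\quad \widehat K(z)=\int_0^\infty K(x)e^{-zx}dx .
$$

Let $\Pi=\{z:\operatorname{Re}z>0\}$, $Z_1=\overline\Pi$ and $Z_2=i\mathbb R$. For $z\in Z_d$ we have $|e^{-zx}|\le1$ on $I_d$. Define

$$
\Phi(t)=\sum_{j\ge1}\log^+\frac t{\mu_j}=\log\max_{j\ge0}\frac{t^j}{M_j},\qquad k(t)=\#\{j:\mu_j\le t\}.
$$

Then $\Phi$ is convex in $\log t$, and $\Phi'(t)=k(t)/t\le1/\mu_1$ almost everywhere. Define $N$, $k$ and $\psi$, all depending on $n$, by

$$
Ne^{2\Phi(N)}=n,\qquad k=k(N),\qquad \psi(t)=\big(\Phi(N)-\Phi(t)\big)_+ . \tag{1}
$$

As $n\to\infty$ we have $N\to\infty$, $k\to\infty$ and $k/N\le k/\mu_k\to0$. Also $N=n^{o(1)}$, because $\Phi(N)/\log N\to\infty$.

For $z\in\Pi$ put

$$
G(z,\zeta)=\frac1{2\operatorname{Re}\zeta}\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|\quad(\zeta\in\Pi),\qquad G(z,iy)=\frac{\operatorname{Re}z}{|z-iy|^2}.
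$$

This normalized Green function is continuous from $\Pi\times\overline\Pi$ to $(0,\infty]$ and superharmonic in $z$. It satisfies $G(z,\zeta)\le\operatorname{Re}z/|z-\zeta|^2$. For a finite positive measure $\nu$ on $\overline\Pi$ let $U^\nu(z)=\int G(z,\zeta)\,d\nu(\zeta)$. For a function $\varphi\ge0$ let

$$
\operatorname{cap}\varphi=\inf\big\{\nu(\overline\Pi):\ U^\nu(z)\ge\varphi(|z|)\text{ for all }z\in\Pi\big\}.
$$

This is an obstacle problem, written as a linear program. Our variance constants are

$$
V_1=\operatorname{cap}\psi,\qquad V_2=\frac2\pi\int_0^\infty\psi(t)\,dt=\frac2\pi\sum_{j\ge1}(N-\mu_j)_+ . \tag{2}
$$

Lemma 2 shows that both are of exact order $kN$ and that $V_2\le V_1\le2V_2$. Below, $C$ denotes a constant that does not depend on $n$.

### 2.1 Construction of the kernel

With $\mathcal P_j$ the Legendre polynomials, let

$$
P_{p,h}(x)=\frac1h\sum_{j<p}(2j+1)\mathcal P_j(1-2x/h),\qquad 0\le x\le h .
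$$

This is the equivalent kernel of a uniformly weighted local polynomial of degree $p-1$. It reproduces the value at $0$ of polynomials of degree less than $p$, and $\|P_{p,h}\|^2=p^2/h$.

We use such a kernel as a pilot of small variance and then correct its residual, in the manner of twicing (Stuetzle and Mittal, 1979). The correction is localized by a cutoff with finitely many controlled derivatives, a standard device in the theory of these classes (Hörmander, 1983).

**Theorem 1.** *Suppose Assumption 1 holds and $d\in\{1,2\}$. There are kernels $K_n$, depending only on $n$, $d$ and $\{\mu_j\}$, with supports in $[0,b_n]$, $b_n\to0$, such that*

$$
\|K_n\|^2\le(1+o(1))V_d,\qquad B_d(K_n)=o\big(\sqrt{N/n}\big).
$$

*Proof.* Fix $\delta\in(0,1/10)$, let $n$ be large, and put

$$
a=\delta^2N,\qquad h=\frac k{\delta N},\qquad\theta=\delta^3N,\qquad w=\frac{\pi(k+1)}{2\theta}.
$$

*Step 1: definition.* Let $P=P_{k,h}$, so that $\|P\|^2=\delta kN$ and $\int|P|\le k$. Let $\chi(x)=\cos^{k+1}(\theta x/(k+1))$ for $|x|\le w$, and $\chi=0$ elsewhere. Then $\chi\in C^k(\mathbb R)$. On $[-w,w]$ it is an average of exponentials $e^{itx}$ with $|t|\le\theta$, so $|\chi^{(j)}|\le\theta^j$ for $j\le k$.

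Lemma 4 provides $Q\in L^2(0,\infty)$ with $\|Q\|^2\le V_d+34\delta kN$, such that $S=1-\widehat Q$ satisfies $|S|\le1$ on $\overline\Pi$ and

$$
|S(z)|\le\exp\{-4\delta k-\psi(\max(|z|,a))\},\qquad z\in Z_d,\ |z|\le2N. \tag{3}
$$

If $d=1$, then $S$ is rational and $S(\infty)=1$. Define

$$
K=P+\chi Q-P*(\chi Q).
$$

Its support lies in $[0,h+w]$, and $h+w\to0$. If $K$ is complex, we take its real part at the end, which increases neither its norm nor its bias.

*Step 2: norm.* The function $\chi$ is the product of two factors. One is the characteristic function $\cos^k(\theta x/(k+1))$. The other is a dilation of $\cos x\,1\{|x|\le\pi/2\}$, whose Fourier transform is integrable. Hence $\chi(x)=\int e^{itx}d\varrho(t)$, where $\varrho(\mathbb R)=1$ and the total variation of $\varrho$ is at most an absolute constant $C_0$. It follows that

$$
|1-\widehat{\chi Q}(iy)|=\Big|\int S(i(y-t))\,d\varrho(t)\Big|\le C_0 .
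$$

Since $\widehat K=\widehat{\chi Q}+\widehat P\,(1-\widehat{\chi Q})$, Plancherel's theorem and Lemma 2 give

$$
\|K\|\le\|Q\|+C_0\|P\|\le(1+C\sqrt\delta)\sqrt{V_d}, \tag{4}
$$

with $C$ absolute.

*Step 3: the residual.* Let $g_0\in\mathcal F_d$ and $r(x)=g_0(x)-\int P(t)g_0(x+t)\,dt$. Put $g=\chi r$, a compactly supported $C^k$ function on $[0,\infty)$ if $d=1$ and on $\mathbb R$ if $d=2$. Then

$$
g_0(0)-\int Kg_0=g(0)-\int_0^\infty Qg .
$$

Let $l=k(a)$, $\mu'_j=\max(\mu_j,a)$, $M'_0=1$ and $M_j'=\mu_1'\cdots\mu_j'$. Note that $M_l=e^{-\Phi(a)}a^l$.

For $l\le j\le k$ we have $|r^{(j)}|\le(k+1)LM_j=(k+1)Le^{-\Phi(a)}M_j'$. For $j<l$, the kernel $P$ reproduces the Taylor polynomial of $g_0^{(j)}$ of degree $l-j-1$. Since $ah=\delta k$,

$$
|r^{(j)}|\le kLM_l\frac{h^{l-j}}{(l-j)!}=kLe^{-\Phi(a)}a^j\frac{(ah)^{l-j}}{(l-j)!}\le kLe^{\delta k-\Phi(a)}M_j' .
$$

Because $\theta/\mu_j'\le\delta$ for all $j$, Leibniz's rule adds a factor of at most $(1+\delta)^k$. Hence

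$$
|g^{(j)}|\le\Lambda M_j'\quad(0\le j\le k),\qquad\Lambda=(k+1)Le^{2\delta k-\Phi(a)} .
$$

Let $W(t)=\min_{j\le k}M_j't^{-j}$. Then $W(N)=e^{\Phi(a)-\Phi(N)}$. Moreover, $W(t)=W(N)e^{\psi(\max(t,a))}$ for $t\le N$, and $W(t)=W(N)(N/t)^k$ for $t\ge N$. So (3) yields

$$
|S(z)|W(|z|)\le e^{-4\delta k}W(N),\qquad z\in Z_d,\ |z|\le2N. \tag{5}
$$

Using $|S|\le1$ for $|y|>2N$, and $4\delta<\log2$, we obtain

$$
\int_{\mathbb R}|S(iy)|W(|y|)\,dy\le8Ne^{-4\delta k}W(N). \tag{6}
$$

*Step 4: bias when $d=2$.* Let $\tilde g(z)=\int g(x)e^{zx}dx$. Integration by parts gives $|\tilde g(iy)|\le2w\Lambda W(|y|)$. By Fourier inversion and Plancherel's theorem,

$$
g(0)-\int Qg=\frac1{2\pi}\int S(iy)\tilde g(iy)\,dy .
$$

With (6), this gives

$$
B_d(K)\le C_\delta Lk^2e^{-2\delta k}e^{-\Phi(N)}, \tag{7}
$$

where $C_\delta$ depends only on $\delta$.

*Step 5: bias when $d=1$.* Now $\tilde g(z)=\int_0^\infty g(x)e^{zx}dx$, and Fourier inversion at the origin returns $g(0)/2$. Therefore

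$$
g(0)-\int Qg=\frac{g(0)}2+\lim_{T\to\infty}\frac1{2\pi i}\int_{-iT}^{iT}S(z)\tilde g(z)\,dz .
$$

At $z=iy$, integrate by parts $p=\#\{j\le k:\mu_j'\le|y|\}$ times. This gives

$$
\tilde g(z)=R(z)+\sum_{j=0}^{k-1}1\{|z|\ge\mu_{j+1}'\}\frac{g^{(j)}(0)}{(-z)^{j+1}},\qquad |R(iy)|\le w\Lambda M_p'|y|^{-p}=w\Lambda W(|y|).
$$

Let $\Gamma_t$ be the half-circle in $\overline\Pi$ from $-it$ to $it$. By Cauchy's theorem, the integral of $S(z)(-z)^{-j-1}$ over $\{iy:\mu'_{j+1}\le|y|\le T\}$ equals its integral over $\Gamma_T$ minus its integral over $\Gamma_{\mu'_{j+1}}$. Since $S(\infty)=1$, the terms on $\Gamma_T$ contribute $-g(0)/2$ in the limit. Thus

$$
g(0)-\int Qg=\frac1{2\pi}\int S(iy)R(iy)\,dy-\sum_{j=0}^{k-1}\frac{g^{(j)}(0)}{2\pi i}\int_{\Gamma_{\mu_{j+1}'}}\frac{S(z)}{(-z)^{j+1}}\,dz .
$$

The first term is bounded by means of (6). We have $\mu'_{j+1}\le N$ and $M_j'(\mu_{j+1}')^{-j}=W(\mu_{j+1}')$. So, by (5), each term of the sum has modulus at most $\frac12\Lambda e^{-4\delta k}W(N)$. Hence (7) also holds for $d=1$.

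*Step 6: choice of $\delta$.* For each fixed $\delta$, both $C_\delta k^2e^{-2\delta k}$ and $h+w$ tend to zero. Let $\delta=\delta_n\to0$ slowly enough that this remains true and that Lemma 4 applies. The choice involves neither $L$ nor $b$. Since $e^{-\Phi(N)}=\sqrt{N/n}$, the theorem follows from (4) and (7). □

### 2.2 A lower bound for all kernels

The next theorem shows that $V_d$ cannot be reduced. We allow a weight because section 3 requires one.

**Theorem 2.** *Suppose Assumption 1 holds. Let $v$ be a measurable function on $(0,b]$ that is bounded, is bounded away from zero and has limit $v_0$ at $0$. If kernels $K_n$ satisfy $B_d(K_n)=O(\sqrt{V_d/n})$ along a sequence of sample sizes, then along that sequence*

$$
\int_0^bK_n^2v\ge(1-o(1))\,v_0V_d .
$$

*Proof.* Let $\theta=\sqrt k$ and $\chi(x)=\sin(\theta x)/(\theta x)$, which is the average of $e^{itx}$ over $|t|\le\theta$. For $z\in Z_d$, the $j$th derivative of $\chi(x)e^{-zx}$ is bounded on $I_d$ by

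$$
(|z|+\theta)^j\le M_je^{\Phi(|z|+\theta)}\le M_je^{\Phi(|z|)+\theta/\mu_1}.
$$

After division by the exponential factor and multiplication by $L$, its real and imaginary parts belong to $\mathcal F_d$. Hence

$$
|S_{\chi K_n}(z)|\le2L^{-1}B_d(K_n)e^{\Phi(|z|)+\theta/\mu_1}.
$$

By Lemma 2, $B_d(K_n)\le C\sqrt k\,e^{-\Phi(N)}$. So Lemma 5 applies to $\chi K_n$ with $\tau=O(\sqrt k)$, and

$$
\|\chi K_n\|^2\ge V_d-O(\sqrt kN)=(1-o(1))V_d .
$$

Finally, $|\chi|\le1$, and $\chi\to0$ uniformly outside each neighborhood of $0$. Therefore $v_0\chi^2\le(1+o(1))v$ uniformly on $(0,b]$. □

### 2.3 A comparison with local polynomial estimators

One might hope to reach $V_d$ by letting the degree of a local polynomial grow with $n$. With uniform weights this fails. For $c>0$, consider the usual asymptotic mean squared error criterion $\mathcal R_d(K)=B_d(K)^2+c\|K\|^2/n$. By Theorems 1 and 2, its infimum is $(1+o(1))cV_d/n$. Let

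$$
\Theta=\max_{\alpha>0}\ \tanh\alpha\,\operatorname{sech}\alpha\;e^{\alpha\coth\alpha-1},\qquad\kappa=\frac\pi{4\Theta}.
$$

The logarithmic derivative of the maximand is $(2\tanh\alpha-\alpha)/\sinh^2\alpha$. So the maximum occurs at $\alpha=1.915\ldots$, and $\kappa=1.046\ldots$.

**Theorem 3.** *Suppose Assumption 1 holds. For any integers $p_n\ge1$ and bandwidths $h_n\in(0,b]$,*

$$
\liminf_{n\to\infty}\frac{\mathcal R_d(P_{p_n,h_n})}{cV_d/n}\ge\kappa .
$$

*If $d=2$ and $\mu_j=Aj^\gamma$ with $\gamma>1$, then $\kappa$ may be replaced by $\kappa e\,(\gamma/(\gamma+1))^\gamma$, which exceeds $1.26$ when $\gamma=2$.*

*Proof.* Write $P=P_{p,h}$ and $S=S_P$. We may pass to a subsequence on which the ratio is bounded. Then $B_2(P)\le B_d(P)\le C\sqrt k\,e^{-\Phi(N)}$. Testing on sines and cosines gives

$$
|S(iy)|\le C\sqrt k\,e^{\Phi(y)-\Phi(N)},\qquad y>0. \tag{8}
$$

We next bound $|S|$ from below. Let $\mathsf j_l$ be the spherical Bessel functions and put $\tau=hy/2$. We use the expansion $e^{i\tau t}=\sum_l(2l+1)i^l\mathsf j_l(\tau)\mathcal P_l(t)$ and the recurrence $(2l+1)\mathsf j_l=\tau(\mathsf j_{l-1}+\mathsf j_{l+1})$ (Olver et al., 2010, §§10.51, 10.60). The resulting series telescopes:

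$$
S(iy)=e^{-i\tau}\sum_{l\ge p}(2l+1)i^l\mathsf j_l(\tau)=e^{-i\tau}i^p\,\{u_1(\tau)+iu_2(\tau)\},
$$

where $u_1=\tau\mathsf j_{p-1}$ and $u_2=\tau\mathsf j_p$. These functions satisfy $u_1'=pu_1/\tau-u_2$ and $u_2'=u_1-pu_2/\tau$. As $\tau\downarrow0$, we have $u_1\sim\tau^p/(2p-1)!!$ and $\rho=u_2/u_1\sim\tau/(2p+1)$.

While $u_1>0$, the ratio solves $\rho'=1-2p\rho/\tau+\rho^2$. It starts below the root $(p-\sqrt{p^2-\tau^2})/\tau$ of the right side. It cannot reach that root on $(0,p)$, because the root has a positive derivative. Thus $u_1>0$ and $u_1'/u_1\ge\sqrt{p^2-\tau^2}/\tau$ on $(0,p)$.

Put $\ell(\tau)=\int_\tau^p\sqrt{p^2-t^2}\,dt/t$ for $\tau\le p$, and $\ell=0$ beyond $p$. Then $\ell(p\operatorname{sech}\alpha)=p(\alpha-\tanh\alpha)$. The function $u_1e^\ell$ is nondecreasing on $(0,p]$. Its limit at $0$ is $(2p/e)^p/(2p-1)!!$, which is at least $2^{-1/2}$ by Stirling's formula.

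Combining this with (8) and the monotonicity of $\Phi$, we find $0\le\xi_n=O(\log k)$ such that $\Phi(N)-\Phi(y)-\xi_n\le\ell(hy/2)$ for all $y>0$. The left side is concave in $\log y$ and the right side is convex, so an affine function of $\log y$ lies between them. The left side is positive near $0$ for large $n$, since $\Phi(N)\ge\pi V_2/(2N)\ge(k-1)/2$. The right side vanishes for large $y$. So the slope is negative, and there are $s,R>0$ with

$$
\Phi(N)-\Phi(y)-\xi_n\le s\log(R/y)\le\ell(hy/2),\qquad y>0. \tag{9}
$$

Letting $y\downarrow0$ shows that $s\le p$. If $s=p\tanh\alpha$, evaluate the second inequality at $hy/2=p\operatorname{sech}\alpha$. If $s=p$, do the same and let $\alpha\to\infty$. In both cases $sR\le2\Theta p^2/h$.

The first inequality in (9) and Lemma 1 give

$$
V_2\le V_1\le\frac{2sR}\pi+\frac{4\xi_nN}\pi\le\frac{\|P\|^2}\kappa+o(V_2),
$$

which proves the first claim.

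For the second, use $\log x\le x/e$ in (9) to get $sR\ge ey(\psi(y)-\xi_n)$ for $y\le N$. Take $y=N(\gamma/(\gamma+1))^\gamma$. By Lemma 2(b), $N\psi(y)\sim\pi V_2/2$. Hence $2sR/\pi\ge(1-o(1))\,e\,(\gamma/(\gamma+1))^\gamma V_2$. □

## 3 Estimators for a jump discontinuity

Write $Y=m(X)+\epsilon$ with $E(\epsilon|X)=0$. The law of $(X,\epsilon)$ is held fixed while $m$ varies.

**Assumption 2.** *On $[-b,b]$, $X$ has a density $f$. There, $f$ and $\sigma^2(x)=E(\epsilon^2|X=x)$ are bounded and bounded away from zero, with one-sided limits $f_\pm$ and $\sigma_\pm^2$ at $0$. For some $\eta\in(0,2]$, $E(|\epsilon|^{2+\eta}|X=x)$ is bounded on $[-b,b]$.*

Put $\Omega=\sigma_+^2/f_++\sigma_-^2/f_-$. Dividing by a density estimate, as Xie (2018) does, brings derivatives of $f$ into the bias. We use the integrated weights of Gasser and Müller (1979) instead. We apply them to bin means, which avoids the variance inflation discussed by Chu and Marron (1991).

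Let $\Delta=n^{-2/3}$ and, for $j\ge1$, let $T_j=((j-1)\Delta,j\Delta]$ and $T_{-j}=-T_j$. Let $n_j$ be the number of $X_i$ in $T_j$. Let $\bar Y_j$ be the mean of the corresponding $Y_i$, taken to be zero if $n_j=0$. Given a kernel $K_n$, put $\alpha_j=\int_{T_j}K_n$ and

$$
\hat J=\sum_{j\ge1}\alpha_j(\bar Y_j-\bar Y_{-j})=\sum_{i=1}^n\omega_iY_i,\qquad\hat s^2=\sum_{i=1}^n\omega_i^2\big(Y_i-\bar Y_{j(i)}\big)^2 .
$$

Here $j(i)$ indexes the bin of $X_i$, and $\omega_i=\pm\alpha_j/n_{\pm j}$ when $X_i\in T_{\pm j}$.

Let $\bar K_n$ equal $\alpha_j/\Delta$ on $T_j$, and define

$$
\beta_n=\int K_n(m^+-m^-)-J,\qquad s_n^2=\Omega\|\bar K_n\|^2/n .
$$

**Theorem 4.** *Suppose Assumption 2 holds, $K_n\ne0$ is supported in $[0,b_n]$ with $b_n\to0$, and $\|K_n\|=O(\|\bar K_n\|)$. Then, uniformly over regressions $m^\pm$ that have a common bound and a common Lipschitz constant,*

$$
E\hat J-J=\beta_n+o(s_n),\qquad E(\hat J-J-\beta_n)^2=(1+o(1))s_n^2,
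$$

$$
\frac{\hat J-J-\beta_n}{s_n}\xrightarrow{d}N(0,1),\qquad\frac{\hat s}{s_n}\xrightarrow{p}1 .
$$

*Proof.* Consider only the bins that meet $[-b_n,b_n]$. Their expected counts are $n^{1/3}f_\pm(1+o(1))$, uniformly. Let $\mathcal E_n$ be the event that each count is within a proportion $n^{-1/12}$ of its expectation. Chernoff's inequality gives $P(\mathcal E_n^c)\le Cn\exp(-n^{1/6}/C)$.

Write

$$
\hat J-J-\beta_n=D_n+\sum_i\omega_i\epsilon_i,\qquad D_n=\sum_i\omega_im(X_i)-\int K_n(m^+-m^-).
$$

We always have $|D_n|\le C\|K_n\|$. On $\mathcal E_n$ no bin is empty, and $m$ varies by at most $C\Delta$ within a bin, so $|D_n|\le C\Delta\|K_n\|$. Since $n\Delta^2\to0$, it follows that $ED_n^2=o(s_n^2)$.

Given the regressors, $\sum\omega_i\epsilon_i$ has mean zero and variance $\sum\omega_i^2\sigma^2(X_i)$. This variance never exceeds $C\|\bar K_n\|^2$. On $\mathcal E_n$ it equals

$$
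(1+o(1))\sum_{j\ge1}\alpha_j^2\Big(\frac{\sigma_+^2}{n_j}+\frac{\sigma_-^2}{n_{-j}}\Big)=(1+o(1))s_n^2 .
$$

The two moment statements follow.

Put $\pi_i=\omega_i^2/\sum_l\omega_l^2$. Weights are constant within bins, so $\max_i\pi_i\le Cn^{-1/3}$ on $\mathcal E_n$. The conditional Liapounov ratio is therefore at most $C\max_i\pi_i^{\eta/2}\to0$. This gives the normal limit, uniformly, because $\sum\omega_i\epsilon_i$ does not involve $m$.

On $\mathcal E_n$, the inequality of von Bahr and Esseen (1965) bounds the conditional absolute moment of order $1+\eta/2$ of $\sum\pi_i(\epsilon_i^2-\sigma^2(X_i))$ by $C\sum\pi_i^{1+\eta/2}\to0$. Also, $Y_i-\bar Y_{j(i)}-\epsilon_i$ has conditional second moment at most $C(\Delta^2+n^{-1/3})$. The triangle inequality in the $\pi$-weighted Euclidean norm now gives $\hat s/s_n\xrightarrow{p}1$. □

**Corollary 1.** *Suppose Assumption 2 holds and $m^\pm\in C^s[0,b]$ for an integer $s\ge1$. Let $K\in L^2[0,\infty)$ have compact support, with $\int x^jK=1\{j=0\}$ for $0\le j<s$. Take $K_n=h^{-1}K(\cdot/h)$, where $h\to0$ and $n^{2/3}h\to\infty$. Then*

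$$
\sqrt{nh}\,(\hat J-J-\beta_n)\xrightarrow{d}N(0,\Omega\|K\|^2),
$$

$$
\beta_n=\frac{h^s}{s!}\big(m^{+(s)}(0)-m^{-(s)}(0)\big)\int x^sK+o(h^s).
$$

*Proof.* Averages of $K$ over bins of width $\Delta/h\to0$ converge to $K$ in $L^2$, so $h\|\bar K_n\|^2\to\|K\|^2$. Apply Theorem 4 and Taylor's theorem. □

Hestenes' reflection of a symmetric kernel $K_0$ with unit integral is $K(x)=K_0(x)+\sum_j(c_j/w_j)K_0(x/w_j)$ for $x\ge0$. Here $w_j>0$ and $\sum_jc_j(-w_j)^l=1$ for $l=0,1$. If $K_0\in L^2$ has compact support, Corollary 1 applies with $s=2$. It gives the limit law of Xie (2018) for $\hat J$, with no derivative of $f$ in the assumptions or in the bias.

We now state the main result.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and fix $d\in\{1,2\}$ and $L>0$. Let $\hat J$ use the kernel of Theorem 1, and put $r_n^2=\Omega V_d/n$.*

*(a) Uniformly over $m^\pm\in\mathcal F_d$,*

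$$
E\hat J-J=o(r_n),\qquad E(\hat J-J)^2=(1+o(1))\,r_n^2 .
$$

*(b) Uniformly over $m^\pm\in\mathcal F_d$, both $(\hat J-J)/r_n$ and $(\hat J-J)/\hat s$ converge in distribution to $N(0,1)$.*

*(c) If, in addition, $\epsilon$ given $X$ is normal, then*

$$
\lim_{n\to\infty}\ \inf_{\tilde J}\ \sup_{m^\pm\in\mathcal F_d}\frac{E(\tilde J-J)^2}{r_n^2}=1 .
$$

*The infimum is over all estimators, including those that use $f$, $\sigma^2$ and $L$.*

*Proof.* Averaging over bins changes the bias by at most $L\mu_1\Delta\int|K_n|$. By Theorem 1, therefore, $B_d(\bar K_n)=o(\sqrt{V_d/n})$. Theorem 2 with $v=1$ gives

$$
(1-o(1))V_d\le\|\bar K_n\|^2\le\|K_n\|^2\le(1+o(1))V_d .
$$

Thus $s_n\sim r_n$. Also $|\beta_n|\le2B_d(K_n)=o(r_n)$. Parts (a) and (b) follow from Theorem 4.

For (c), only the lower bound remains. Fix $D>0$. On $L^2[0,b]$ put $\|u\|_*^2=\int_0^bu^2f/\sigma^2$, and define

$$
H(u)=\sup\{g(0):\ g\in\mathcal F_d,\ \|g-u\|_*\le D/\sqrt n\},
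$$

with $\sup\emptyset=-\infty$. This function is concave and at most $L$. It is nonnegative when $\|u\|_*\le D/\sqrt n$. So it is continuous at $0$ and has a supergradient there: for some $K\in L^2[0,b]$, we have $H(u)\le H(0)+\int Ku$ for all $u$.

Take $u=g+u_0$ with $g\in\mathcal F_d$ and $\|u_0\|_*\le D/\sqrt n$, so that $g(0)\le H(u)$. Optimizing over $g$ and $u_0$, and using the symmetry of $\mathcal F_d$, gives

$$
B_d(K)+\frac D{\sqrt n}\Big(\int_0^bK^2\frac{\sigma^2}f\Big)^{1/2}\le H(0).
$$

Along any subsequence on which $H(0)^2=O(V_d/n)$, Theorem 2 applies with $v=\sigma^2/f$. It follows that, along the full sequence,

$$
H(0)^2\ge(1-o(1))\frac{D^2\sigma_+^2V_d}{nf_+}.
$$

The same argument applies on the left. So there are $g_\pm\in\mathcal F_d$ with

$$
n\int_0^bg_\pm^2(x)\frac{f(\pm x)}{\sigma^2(\pm x)}\,dx\le D^2,\qquad J_0^2:=g_+(0)^2+g_-(0)^2\ge(1-o(1))D^2r_n^2 .
$$

For $|t|\le1$, let $m^\pm=\pm t\,g_\pm(0)g_\pm/J_0$, and let $m=0$ outside $[-b,b]$. These regressions belong to $\mathcal F_d$ and have jump $tJ_0$. The Fisher information of the sample about $t$ is at most $D^2$.

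The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $t$ from below by the reciprocal of the sum of the average Fisher information and the information of the prior. The prior density $\cos^2(\pi t/2)$ on $[-1,1]$ has information $\pi^2$. Hence every estimator has maximal risk at least

$$
\frac{J_0^2}{D^2+\pi^2}\ge(1-o(1))\frac{D^2}{D^2+\pi^2}\,r_n^2 .
$$

Let $D\to\infty$. □

Theorem 5 and Lemma 2(b) give the following explicit case.

**Corollary 2.** *Suppose Assumption 2 holds with conditionally normal errors, and $M_j=A^j(j!)^\gamma$ with $A>0$ and $\gamma>1$. The minimax mean squared error for $J$ over $\mathcal F_2$ is*

$$
(1+o(1))\,\frac\Omega n\,\frac{2A\gamma}{\pi(\gamma+1)}\Big(\frac{\log n}{2\gamma}\Big)^{\gamma+1}.
$$

*Over $\mathcal F_1$ it is asymptotically $\lambda_\gamma$ times as large, where $\lambda_\gamma=\frac{\pi(\gamma+1)}2\operatorname{cap}\big((1-t^{1/\gamma})_+\big)$ satisfies*

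$$
1+\gamma^{-2\gamma/(\gamma-1)}\le\lambda_\gamma\le e\Big(\frac\gamma{\gamma+1}\Big)^\gamma . \tag{10}
$$

**Remark 1.** By Theorem 5(b), the interval $\hat J\pm1.96\,\hat s$ has asymptotic coverage 95 percent, uniformly over $\mathcal F_d$. It is centered at the efficient estimator and uses neither a bias correction nor the value of $L$.

**Remark 2.** Since $\lambda_\gamma>1$, knowing that Gevrey regressions extend across the cutoff with the same bounds strictly lowers the risk. For $\gamma=2$, the ratio of the two risks lies between $1.06$ and $1.21$.

**Remark 3.** The proofs treat the two sides separately. If the sides have different sequences, with constants $V^+$ and $V^-$, use a different kernel on each. Theorem 5 then holds with $nr_n^2=\sigma_+^2V^+/f_++\sigma_-^2V^-/f_-$.

## 4 Conclusions

For regressions in a known class satisfying Assumption 1, we have found the exact asymptotic minimax risk for the jump under Gaussian errors. One estimator attains it, and that estimator has the same asymptotic variance and a centered normal limit under Assumption 2 alone. Uniformly weighted local polynomial kernels do not attain it at any degree.

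Several questions remain. The exact constant is not established here for analytic classes or for classes of finite smoothness. The sequence $\{\mu_j\}$ is taken as known, and we have no closed form for $\lambda_\gamma$. Finally, our remainder terms come without rates, so the finite sample behavior of the estimator needs separate study.

## A Supporting lemmas

**Lemma 1.** *The functional $\operatorname{cap}$ is monotone, subadditive and positively homogeneous, and $\operatorname{cap}\varphi(\cdot/R)=R\operatorname{cap}\varphi$ for $R>0$. In addition:*

*(a) $\operatorname{cap}1_{[0,R]}\le4R/\pi$ and $\operatorname{cap}\log^+(R/\cdot)\le2R/\pi$.*

*(b) If $\varphi$ is continuous, nonincreasing and compactly supported on $[0,\infty)$, then for every $\rho\ge0$,*

$$
\frac2\pi\int_\rho^\infty\Big(t+\frac{\rho^2}t\Big)\,(-d\varphi(t))\le\operatorname{cap}\varphi\le\frac4\pi\int_0^\infty\varphi .
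$$

*Proof.* The first statements follow from the definition and from $G(Rz,R\zeta)=G(z,\zeta)/R$.

If $d\nu=u(y)\,dy/\pi$ on the imaginary axis, then $U^\nu$ is the Poisson integral of $u$. The segment $[-iR,iR]$ subtends an angle of at least $\pi/2$ at every $z\in\Pi$ with $|z|\le R$. So the choice $u=2\cdot1_{[-R,R]}$ proves the first bound in (a). Superposing these choices, $u=2\varphi(|y|)$ proves the upper bound in (b). The Poisson integral of $\log(R/|y|)$ is $\log(R/|z|)$, so $u=\log^+(R/|y|)$ proves the second bound in (a).

For the lower bound in (b), let $F$ be the inverse of $z\mapsto z-\rho^2/z$. It maps $\Pi$ conformally onto $\Pi\cap\{|z|>\rho\}$ and extends continuously to the boundary. For $\varepsilon>0$ and $\zeta\in\overline\Pi$, the function $u(z)=G(F(z)+\varepsilon,\zeta)$ is positive, superharmonic on $\Pi$ and lower semicontinuous on $\overline\Pi$. By the minimum principle,

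$$
x\,u(x)\ge\frac1\pi\int\frac{x^2}{x^2+y^2}\,u(iy)\,dy,\qquad x>0 .
$$

The upper limit of the left side as $x\to\infty$ is at most $1$. So $\int u(iy)\,dy\le\pi$.

Integrate this inequality against any $\nu$ with $U^\nu\ge\varphi(|\cdot|)$ and let $\varepsilon\downarrow0$. This gives $\nu(\overline\Pi)\ge\pi^{-1}\int\varphi(|F(iy)|)\,dy$. The set $\{y:|F(iy)|\le t\}$ is empty for $t<\rho$ and has length $2(t+\rho^2/t)$ for $t>\rho$. Fubini's theorem completes the proof. □

**Lemma 2.** *Suppose Assumption 1 holds.*

*(a) $(k-1)N/\pi\le V_2\le V_1\le\min\{2V_2,\ 2kN/\pi\}$.*

*(b) If $\mu_j=Aj^\gamma$ with $\gamma>1$, then $k\sim(\log n)/(2\gamma)$, $N\sim Ak^\gamma$, and $\psi(Nt)/(\gamma k)\to(1-t^{1/\gamma})_+$ uniformly. Moreover, $V_2\sim2\gamma kN/(\pi(\gamma+1))$, $V_1/V_2\to\lambda_\gamma$, and (10) holds.*

*Proof.* (a) For $j\le k$ we have $\mu_j\le jN/k$, which gives the first inequality. The others follow from Lemma 1 with $\rho=0$ and from $\psi\le k\log^+(N/\cdot)$.

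(b) Here $k(t)=\lfloor(t/A)^{1/\gamma}\rfloor$, so $\Phi(t)=\gamma(t/A)^{1/\gamma}+O(\log(2+t))$. With (1), this gives the statements about $k$, $N$, $\psi$ and $V_2$. By Lemma 1(a), $\operatorname{cap}$ is Lipschitz in the uniform norm on functions supported in $[0,1]$. Hence $V_1/V_2\to\lambda_\gamma$.

Put $q=1/\gamma$. For $0<\rho<1$, Lemma 1(b) gives

$$
\lambda_\gamma\ge(1+q)\int_\rho^1(t^q+\rho^2t^{q-2})\,dt=1+\frac{2q\rho^{1+q}-(1+q)\rho^2}{1-q}.
$$

When $\rho^{1-q}=q$, the right side is $1+\rho^2$, which is the lower bound in (10).

For the upper bound, use $t^q\ge x+x\log(t^q/x)$ with $x=\gamma/(\gamma+1)$. It yields $1-t^q\le(\gamma+1)^{-1}\log(ex^\gamma/t)$. Now apply Lemma 1(a). □

For a function $S$ on $\Pi$, write $c(S)=\lim_{x\to\infty}x(1-S(x))$ when the limit exists. This quantity is additive over products.

**Lemma 3.** *Let $\varphi\ge0$ be continuous on $[0,\infty)$ and vanish on $[1,\infty)$, and let $\varepsilon>0$. There are an integer $q\ge1$ and a rational function $\mathcal B$ with $\mathcal B(\infty)=1$ such that, on $\overline\Pi$,*

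$$
|\mathcal B(z)|\le\min\{1,\ e^{-q(\varphi(|z|)-\varepsilon)}\},\qquad\text{and}\qquad0\le c(\mathcal B)\le q(\operatorname{cap}\varphi+\varepsilon).
$$

*Proof.* Take $\nu$ with $U^\nu\ge\varphi(|\cdot|)$ and mass less than $\operatorname{cap}\varphi+\varepsilon$. Choose $x_0>0$ so that $\varphi$ varies by less than $\varepsilon/3$ over distances up to $x_0$. Let $E=\{z+x_0:z\in\overline\Pi,\ |z|\le1\}$, a compact subset of $\Pi$.

The truncation $G_T=\min(G,T)$ is continuous on $E\times\overline\Pi$ and tends to zero uniformly as $\zeta\to\infty$. So it is uniformly continuous. The continuous functions $\int G_T\,d\nu$ increase to $U^\nu$ as $T\to\infty$. By compactness, one of them exceeds $\varphi(|\cdot|)-\varepsilon/3$ on $E$.

By uniform continuity, we may replace $\nu$ by finitely many masses $\nu_j$ at points $\zeta_j\in\Pi$, changing this integral by less than $\varepsilon/3$ on $E$. We may keep $\sum\nu_j<\operatorname{cap}\varphi+\varepsilon$ and arrange that $\nu_j/(2\operatorname{Re}\zeta_j)=q_j/q$ for integers $q_j\ge0$ and $q\ge1$. Put

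$$
\mathcal B(z)=\prod_j\Big(\frac{z+x_0-\zeta_j}{z+x_0+\bar\zeta_j}\Big)^{q_j}.
$$

Then $c(\mathcal B)=q\sum\nu_j$ and $-\log|\mathcal B(z)|=q\sum_j\nu_jG(z+x_0,\zeta_j)$. The last expression is nonnegative on $\overline\Pi$, and it is at least $q(\varphi(|z|)-\varepsilon)$ when $|z|\le1$. □

**Lemma 4.** *Suppose Assumption 1 holds. Fix $\delta\in(0,1/10)$ and put $a=\delta^2N$. For all large $n$ there is $Q\in L^2(0,\infty)$ with $\|Q\|^2\le V_d+34\delta kN$, such that $S=1-\widehat Q$ satisfies $|S|\le1$ on $\overline\Pi$ and (3). If $d=1$, then $S$ is rational and $S(\infty)=1$.*

*Proof.* We first find $S_0$, analytic on $\Pi$ and continuous on $\overline\Pi$, with $|S_0|\le1$, with $c(S_0)\le V_d+\delta kN$, and with

$$
|S_0(z)|\le\exp\{\delta k-\psi(\max(|z|,a))\}\quad\text{on }Z_d .
$$

For $d=2$ take

$$
S_0(z)=\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{\psi(|t|)}{z-it}\,dt\Big).
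$$

Since $\psi$ is Lipschitz with compact support, $S_0$ is continuous on $\overline\Pi$. It satisfies $|S_0(iy)|=e^{-\psi(|y|)}$ and $c(S_0)=V_2$.

For $d=1$ put $\varphi_n(t)=\psi(N\max(t,\delta^2))/k$. These functions vanish on $[1,\infty)$ and have Lipschitz constant at most $\delta^{-2}$. Also $\operatorname{cap}\varphi_n\le V_1/(kN)$. Let $\varepsilon=\delta/3$. By the Arzelà–Ascoli theorem, finitely many of the $\varphi_n$ form an $\varepsilon$-net for the whole family in the uniform norm. Apply Lemma 3 to each member of the net.

Given $n$, choose a member $\varphi$ within $\varepsilon$ of $\varphi_n$, with its $q$ and $\mathcal B$. Put $S_0(z)=\mathcal B(z/N)^{\lceil k/q\rceil}$. Then $|S_0(z)|\le\exp\{2\varepsilon k-k\varphi_n(|z|/N)\}$, as required. Since $q$ takes finitely many values, Lemma 1(a) gives, for large $n$,

$$
c(S_0)\le N(k+q)\Big(\frac{V_1}{kN}+\frac{4\varepsilon}\pi+\varepsilon\Big)\le V_1+\delta kN .
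$$

In both cases let

$$
S(z)=S_0(z)\Big(\frac z{z+4N}\Big)^{\lceil8\delta k\rceil}.
$$

On $\overline\Pi$ the new factor has modulus at most $1$, and at most $e^{-5\delta k}$ when $|z|\le2N$. So (3) holds, and $c(S)\le V_d+34\delta kN$ for large $n$.

Because $|S|\le1$, we have $|1-S|^2\le2\operatorname{Re}(1-S)$. The Poisson formula for the bounded nonnegative harmonic function $\operatorname{Re}(1-S)$, together with monotone convergence, gives

$$
\frac1{2\pi}\int|1-S(iy)|^2dy\le\frac1\pi\int\operatorname{Re}(1-S(iy))\,dy=c(S).
$$

A bounded analytic function on $\Pi$ with square integrable boundary values belongs to the Hardy space $H^2$. By the Paley–Wiener theorem (Hoffman, 1962, Ch. 8), $1-S=\widehat Q$ for some $Q\in L^2(0,\infty)$, and $\|Q\|^2$ equals the left side above. □

**Lemma 5.** *Let $K$ be a kernel and $\tau\ge0$. Suppose $|S_K(z)|\le e^{\tau-\psi(|z|)}$ for all $z\in Z_d$ with $|z|\le N$. Then*

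$$
\|K\|^2\ge V_d-\frac4\pi(\tau+1)N .
$$

*Proof.* Convergence in $L^2[0,b]$ implies uniform convergence of transfer functions on $\overline\Pi$. So it suffices to prove the conclusion for $K\in C_c^\infty(0,b)$ satisfying the hypothesis with $\tau+1/2$ in place of $\tau$.

Then $S=S_K$ is entire, and $S=1+O(|z|^{-2})$ on $\overline\Pi$. In particular, it has finitely many zeros in $\overline\Pi$. Let $\zeta_j$ be those in $\Pi$, repeated according to multiplicity, and let $u(y)=\log|S(iy)|^2$. The function $u$ is integrable. The Poisson–Jensen formula reads

$$
\log|S(z)|=\frac1{2\pi}\int G(z,iy)u(y)\,dy-\sum_j2\operatorname{Re}\zeta_j\,G(z,\zeta_j),\qquad z\in\Pi. \tag{11}
$$

Multiply by $z=x$ and let $x\to\infty$. This gives Bode's identity $\frac1{2\pi}\int u=2\sum_j\operatorname{Re}\zeta_j$. Fourier inversion gives $\int(1-S(iy))\,dy=2\pi K(0)=0$. Hence, by Plancherel's theorem,

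$$
\|K\|^2=\frac1{2\pi}\int(e^u-1)=\frac1{2\pi}\int(e^u-1-u)+2\sum_j\operatorname{Re}\zeta_j .
$$

Let $\nu$ have masses $2\operatorname{Re}\zeta_j$ at the $\zeta_j$ and density $(-u-1)_+/(2\pi)$ on the imaginary axis. Since $e^u-1-u\ge(-u-1)_+$, we have $\nu(\overline\Pi)\le\|K\|^2$.

If $d=2$, the density of $\nu$ is at least $(\psi(|y|)-\tau-1)/\pi$ on $[-N,N]$, and the claim follows by integration.

If $d=1$, then (11) gives $U^\nu(z)\ge-\log|S(z)|-1/2\ge\psi(|z|)-\tau-1$ for $z\in\Pi$ with $|z|\le N$. For $|z|>N$ we have $U^\nu(z)\ge0=\psi(|z|)$. By Lemma 1(a), $V_1\le\nu(\overline\Pi)+4(\tau+1)N/\pi$. □
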